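# Fractional packing by separable programs: an iteration bound for each matrix, nearly tight at fixed accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock and Iyengar solve a packing problem over a convex set to relative error $\epsilon$ with $O^*(\epsilon^{-1}\sqrt{Kn})$ separable convex quadratic programs. Here the matrix is 0-1, with $n$ columns and at most $K$ nonzeros per row. We reduce this to $O^*(n^{1/3}\epsilon^{-2/3}+\sqrt K\,\epsilon^{-1})$ for all nonnegative matrices.

With separable convex piecewise-linear programs we need only $O^*(\chi_\epsilon(A))$ iterations, where $\chi_\epsilon(A)=O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-1})$ is a covering parameter of the matrix $A$. Both algorithms are deterministic and use nearly linear arithmetic between programs.

For fixed $\epsilon$, the second bound is optimal up to polylogarithmic factors for every individual matrix, in the worst case over the convex set. This holds even against randomized algorithms that may minimize arbitrary separable convex functions over the set.

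## 1 Introduction

Let $A$ be a nonnegative $m\times n$ matrix with rows $a_1,\dots,a_m$, where $m,n\ge2$ and no row or column is zero. It has $N$ nonzeros, at most $K$ of them in any row. Given a nonempty closed convex set $Q\subseteq\mathbb R^n_+$, the packing problem is

$$\lambda^*=\min\{\lambda(x):x\in Q\},\qquad \lambda(x)=\max_i a_i^Tx. \tag{1}$$

A point $x\in Q$ is *$\epsilon$-optimal* if $\lambda(x)\le(1+\epsilon)\lambda^*$. We rescale the variables so that **the largest entry of every column is 1**. This preserves separability and leaves a 0-1 matrix unchanged.

Write $Q(\Lambda)=Q\cap[0,\Lambda]^n$. The notation $O^*$ hides factors polynomial in $\log(mn/\epsilon)$. Arithmetic is over the reals and includes exponentials and logarithms.

Bienstock and Iyengar [BI04] find an $\epsilon$-optimal point for a 0-1 matrix with $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable convex quadratic programs over sets $Q(\Lambda)$. They also give a version that uses piecewise-linear programs. We improve both versions. For $\rho\ge0$ define

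$$C(\rho)=\min\Big\{\sum_i\nu_i:\ \nu\ge0,\ \ \sum_j\big(a_{ij}-(A^T\nu)_j\big)_+\le\rho\ \text{ for all } i\Big\}. \tag{2}$$

This is the fractional number of rows needed to cover every row, up to a remainder of size $\rho$. Put

$$\chi_\epsilon(A)=\min_{\rho\ge1}\Big\{\frac\rho\epsilon+\frac{C(\rho)}\rho\Big\}.$$

**Theorem 1.1.** *For $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-optimal point by minimizing one linear function over $Q$ and $O^*(\chi_\epsilon(A))$ separable convex piecewise-linear functions over sets $Q(\Lambda)$. These have $O(\log(mn/\epsilon))$ pieces per variable, and the other work is $O^*(N)$ per program. Moreover,*

$$\chi_\epsilon(A)\le\min\Big\{\frac K\epsilon,\ \ \frac1\epsilon+2\sqrt{\frac{C(0)}\epsilon},\ \ \frac1\epsilon+\frac{3n^{1/3}}{\epsilon^{2/3}}\Big\}. \tag{3}$$

**Theorem 1.2.** *The piecewise-linear programs in Theorem 1.1 can be replaced by $O^*(n^{1/3}\epsilon^{-2/3}+\sqrt K\,\epsilon^{-1})$ separable convex quadratic programs over sets $Q(\Lambda)$, again with $O^*(N)$ other work per program.*

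A *separable oracle* receives closed convex functions $f_1,\dots,f_n$ of one variable and returns an arbitrary minimizer of $\sum_jf_j(x_j)$ over $Q$. The value $+\infty$ is allowed, so a query can impose bounds on the variables.

**Theorem 1.3.** *Fix any matrix $A$ as above and any $\alpha\ge1$. Suppose a randomized algorithm accesses $Q$ only through a separable oracle. Suppose that for every nonempty closed convex $Q\subseteq[0,1]^n$ it finds $x\in Q$ with $\lambda(x)\le\alpha\lambda^*$ with probability at least $1/2$. Then in the worst case it makes at least*

$$\frac{\chi_1(A)}{5120\,\alpha\,(5+\ln m)}-1$$

*calls.*

Since $\chi_\epsilon\le\chi_1/\epsilon$, Theorems 1.1 and 1.3 determine the complexity for every matrix at fixed accuracy, up to polylogarithmic factors. We do not prove that the dependence on $\epsilon$ is optimal, or that Theorem 1.2 needs its second term.

Two examples illustrate the parameter.

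- If $A$ consists of $m$ disjoint rows of $K$ ones, then $C(\rho)=m(1-\rho/K)_+$ and $\chi_1=\Theta(\min\{K,\sqrt m\})$. Taking $K=n^{1/3}$ shows that the exponent of $n$ in (3) and in Theorem 1.2 is optimal.
- If $A$ is 0-1, with $K$ ones in every row and equal column sums, then $C(0)=n/K$. Thus $O^*(\epsilon^{-1}+\sqrt{n/(K\epsilon)})$ programs suffice. This bound decreases with $K$, whereas that of [BI04] increases.

The exponential potential methods of [SM90, GK94, PST95] use linear subproblems, and their best dependence on the accuracy is $\epsilon^{-2}$. Klein and Young [KY99] proved a corresponding lower bound for methods of that kind. The rate $\epsilon^{-1}$ in [BI04], and in related work of Chudak and Eleutério [CE05], comes from Nesterov's smoothing [N05]. Nesterov [N08] later used a diagonal rounding ellipsoid to obtain $O^*(\sqrt n/\epsilon)$ iterations for sign-invariant objectives.

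A second line of work starts from Sherman's area convexity [S17]; see also [BSW19, JT23]. The closest paper to ours is that of Chen, Graur and Sidford [CGS25]. Over a general convex subset of a box their method takes $O^*(\text{width}/\epsilon)$ steps, and on $Q(\Lambda)$ the width can be $K$. When $Q$ is a product whose factors each meet a row in one variable, they reduce the width to a subpolynomial factor by updating the factors in sequence. A further improvement for that product setting is reported in [DK26, Section 1.4]. Diakonikolas and Kornowski [DK26] obtain $O^*(1/\epsilon)$ iterations for explicit packing LPs, where $Q$ is a simplex. By Theorem 1.3, these nearly dimension-free bounds cannot extend to a general $Q$ given by a separable oracle.

We take the extrapolation scheme and the area inequality from [S17]. Two further ideas come from [CGS25]: using a nearly linear function in place of Sherman's quadratic, and confining the iterates by a mixed norm. The balance between two kinds of steps resembles width reduction [CKMST11].

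The new part of the algorithm is the way the width is controlled without product structure. The cover (2) gives a single separable function that detects every move capable of overloading a row. Such moves are shortened, and their total number is charged to the bounded total movement of the extrapolation scheme. The dual of the same covering condition gives the hard instances.

## 2 Outer loop: reduction to absolute error

One algorithm proves both upper bounds. It takes the following data as input.

**Definition.** A *gauge* consists of numbers $\theta\in(0,1]$ and $r,\sigma\ge1$, and functions

$$q_i(x)=\sum_jh_{ij}x_j^{1+\theta}\qquad(i=0,1,\dots,m),$$

where $h_{ij}\ge0$ and $h_i$ has the same support as $a_i$ for $i\ge1$. We require:

- **(G1)** $q_i(x)\le1$ for $0\le i\le m$ whenever $x\ge0$ and $\lambda(x)\le1$.
- **(G2)** $\sum_j(h_{ij}-\sigma h_{0j})_+\le2$ for $i\ge1$.
- **(G3)** $\sum_{j:a_{ij}>0}a_{ij}^2x_j^{1-\theta}/h_{ij}\le r^2$ whenever $i\ge1$, $x\in[0,1]^n$ and $q_i(x)\le2$.

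Our scaling ensures that $x\ge0$ and $\lambda(x)\le1$ imply $x\in[0,1]^n$. Applying (G1) to unit vectors gives $h_{ij}\le1$. Sections 3 and 4 prove the following.

**Theorem 2.1.** *Given a gauge, a compact convex set $P\subseteq[0,1]^n$, a point $x^0\in P$ with $\lambda(x^0)\le1$, and $\gamma\in(0,1)$, algorithm ABSOLUTE finds $\bar x\in P$ with $\lambda(\bar x)\le\min_P\lambda+\gamma$. It solves*

$$(L/\theta)^{O(1)}\,(r/\gamma+\sigma)$$

*separable convex programs over $P$, where $L=O(\log(mnr\sigma/(\theta\gamma)))$. The programs can be taken piecewise-linear with $O(L)$ pieces per variable, or quadratic if $\theta=1$. The other work is $O(NL)$ per program.*

> **REFINE**
>
> 1. Let $x$ minimize $\sum_jx_j$ over $Q$.
> 2. Perform the following step $\lceil\log_2n\rceil$ times with $\gamma=1/2$, and then once with $\gamma=\epsilon/3$. Put $\Lambda=\lambda(x)$ and stop if $\Lambda=0$. Otherwise run ABSOLUTE on $P=Q(\Lambda)/\Lambda$ from $x/\Lambda$, and set $x\leftarrow\Lambda\bar x$.

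**Corollary 2.2.** *REFINE ends with an $\epsilon$-optimal point.*

*Proof.* Let $x^*$ solve (1). Initially $\lambda(x)\le\sum_jx_j\le\sum_jx_j^*\le n\lambda^*$. Since $x^*\in Q(\Lambda)$, each call produces a point of value at most $\lambda^*+\gamma\Lambda$. Hence $\Lambda\le3\lambda^*$ at the last call. ∎

To build gauges we need two facts, which are proved in the Appendix.

**Lemma 2.3.** *Given $\rho\ge1$, in $O^*(N)$ operations one can find $\nu\ge0$ such that $\sum_i\nu_i=O((C(\rho)+1)\log(mn))$ and $\sum_j(a_{ij}-(A^T\nu)_j)_+\le2\rho$ for all $i$.*

**Lemma 2.4.** *In $O(N\log m)$ operations one can find a positive probability vector $\nu$ such that $w=A^T\nu$ satisfies $\sum_ja_{ij}/w_j\le2n$ for all $i$.*

*Proof of Theorem 1.1.* Apply Lemma 2.3 to every power of two $\rho\le2K$. Keep the pair $(\rho,\nu)$ with the least value of $\rho/\epsilon+\sum_i\nu_i/\rho$. As $C$ is nonincreasing and $C(K)=0$, this value is $O^*(\chi_\epsilon(A))$. Set

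$$\theta=\frac1{\log_2n},\quad r=4\rho,\quad\sigma=\max\Big\{1,\frac{\sum_i\nu_i}\rho\Big\},\quad h_0=\frac{A^T\nu}{\rho\sigma},\quad h_i=\frac{a_i}\rho .$$

Condition (G1) follows from $x_j^{1+\theta}\le x_j$, and (G2) follows from Lemma 2.3. Treating $x_j\ge1/n$ and $x_j<1/n$ separately gives $x_j^{1-\theta}\le4x_j^{1+\theta}+2/n$. The sum in (G3) is therefore at most $\rho(8\rho+2)\le r^2$. Theorem 2.1 and Corollary 2.2 now give the algorithm.

The first two bounds in (3) come from $\rho=K$ and $\rho=\max\{1,\sqrt{\epsilon C(0)}\}$. For the third, take $w$ from Lemma 2.4. In each row at most $\rho$ entries satisfy $a_{ij}>(2n/\rho)w_j$, so $C(\rho)\le2n/\rho$. Now choose $\rho=\max\{1,(n\epsilon)^{1/3}\}$. ∎

*Proof of Theorem 1.2.* With $w$ from Lemma 2.4, set

$$\theta=1,\quad\sigma=(n/\epsilon^2)^{1/3},\quad r=\sqrt{K+2n/\sigma},\quad h_0=w,\quad h_{ij}=\min\{a_{ij},\sigma w_j\}.$$

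Conditions (G1) and (G2) are immediate. Condition (G3) follows from $a_{ij}^2/h_{ij}\le a_{ij}+a_{ij}/(\sigma w_j)$. Finally, $r/\epsilon+\sigma=O(\sqrt K/\epsilon+\sigma)$. ∎

## 3 Inner loop: the algorithm ABSOLUTE

In this section $x^*$ minimizes $\lambda$ over $P$, and $\lambda^*=\lambda(x^*)\le1$. Sums over $i$ run from 1 to $m$. Put $p=1+\theta$ and, for $s,t\in[0,1]$,

$$b(s,t)=t^p-s^p-ps^\theta(t-s).$$

For $0\le i\le m$ define

$$B_i(x,x')=\sum_jh_{ij}\,b(x_j,x_j'),\qquad \delta_i(x,x')^2=\sum_jh_{ij}\big(x_j^{p/2}-x_j'^{\,p/2}\big)^2 .$$

Thus $B_i$ is the error at $x'$ of the tangent to $q_i$ at $x$. The function $\delta_i$ satisfies the triangle inequality, and $|\sqrt{q_i(x)}-\sqrt{q_i(x')}|\le\delta_i(x,x')$.

**Lemma 3.1.** *For $x,x'\in[0,1]^n$ and $\tau\in[0,1]$:*

1. $\theta\,\delta_i(x,x')^2\le B_i(x,x')\le\delta_i(x,x')^2$.
2. $B_i(x,x+\tau(x'-x))\le\tau^pB_i(x,x')$.
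3. $\delta_i(x,x')^2\le2+\sigma\,\delta_0(x,x')^2$ *for* $i\ge1$.

*Proof.* We prove the first two parts for one coordinate. For (1), homogeneity and continuity let us take $s=1$. With $u=t^{p/2}$,

$$b-(u-1)^2=2(u-1)-p(u^{2/p}-1),\qquad b-\theta(u-1)^2=(1-\theta)u^2+2\theta u-pu^{2/p}.$$

The first expression is nonpositive by Bernoulli's inequality. The second is nonnegative by the weighted AM–GM inequality.

For (2), write $b(s,s+\tau d)=\tau^2d^2p\theta\int_0^1(1-u)(s+u\tau d)^{\theta-1}du$ and use $s+u\tau d\ge\tau(s+ud)$. Part (3) follows from (G2). ∎

### 3.1 The extrapolation algorithm

Fix the parameters

$$\beta=\frac{16}{\theta^2},\qquad \eta=\frac1{24r},\qquad W=4+\beta\ln m,\qquad T=\Big\lceil\frac W{\eta\gamma}\Big\rceil,$$

$$\zeta=\frac1{T+\sigma},\qquad \Gamma=n(T+2),\qquad L=\ln\big(m\sigma(2\Gamma+2)\big).$$

Let $\Omega=\{x\in P:q_i(x)\le2\text{ for all }i\ge1\}$. Let $Z$ be the product of $\Omega$ with the probability simplex in $\mathbb R^m$. For $z=(x,y)$ define the potential

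$$\Phi(z)=q_0(x)+\Pi(x)+\sum_iy_iq_i(x)+\beta\sum_iy_i\ln y_i,\qquad \Pi(x)=\frac1m\sum_ie^{L(q_i(x)-1)} .$$

We have $\Phi\ge-\beta\ln m$. By (G1), $\lambda(x)\le1$ implies $\Pi(x)\le1$ and $\Phi(x,y)\le3$. The constraints defining $\Omega$ are not separable and are never imposed explicitly. The penalty $\Pi$ enforces them.

Write $[z,z']=y'^TAx-y^TAx'$. The algorithm uses the following subroutine, which is constructed in Section 3.2.

**Theorem 3.2.** *Let $\Psi(z)=\Phi(z)+c^Tx-\ell^Ty$, where $c\in[0,T]^n$ and $\ell\in\mathbb R^m$. Let $(x^\circ,y^\circ)$ minimize $\Psi$ over $Z$. Given $x^{\rm in}\in P$ with $\Pi(x^{\rm in})\le\Gamma+2$, procedure MINIMIZE returns $z=(x,y)\in Z$ with*

$$\Psi(z)\le\min_Z\Psi+\zeta,\qquad\Pi(x)\le\Gamma+2 .$$

*It solves $(L/\theta)^{O(1)}\big(1+\sigma\,\delta_0(x^{\rm in},x^\circ)^2\big)$ programs of the kind described in Theorem 2.1.*

When a pair $(x,y)$ is used as a starting point or as an argument of $\delta_0$, we mean its $x$-part.

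> **ABSOLUTE**
>
> 1. Set $\Phi_0=\Phi$ and $u^0=\text{MINIMIZE}(\Phi_0,x^0)$.
> 2. For $t=0,\dots,T-1$, set
>    - $v^t=\text{MINIMIZE}(\Phi_t-2\eta[u^t,\cdot\,],\ u^t)$,
>    - $\Phi_{t+1}=\Phi_t-\eta[v^t,\cdot\,]$,
>    - $u^{t+1}=\text{MINIMIZE}(\Phi_{t+1},\ v^t)$.
> 3. Return the average $\bar x$ of the $x$-parts of $v^0,\dots,v^{T-1}$.

Since $A^Ty\in[0,1]^n$ for every probability vector $y$, all calls meet the hypotheses of Theorem 3.2.

**Lemma 3.3.** *The function $\Phi-q_0$ is convex on $Z$. If $z^1,z^2,z^3\in Z$ have average $z^c$, then*

$$\sum_{l=1}^3\Phi(z^l)-3\Phi(z^c)\ \ge\ \frac1{6r}\,\Big|[z^1,z^2]+[z^2,z^3]+[z^3,z^1]\Big| .$$

*Proof.* Let primes denote derivatives along the interior of a segment in $Z$ with direction $(d,y')$. Coordinates that vanish on the whole segment are omitted. We have $q_i''=p\theta\sum_jh_{ij}x_j^{\theta-1}d_j^2$. Cauchy–Schwarz, together with $q_i\le2$ and (G3), gives

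$$(q_i')^2\le\frac p\theta\,q_iq_i''\le\frac4\theta\,q_i'',\qquad (a_i^Td)^2\le\frac{r^2}\theta\,q_i''.$$

Hence $2|y_i'q_i'|\le y_iq_i''/2+8(y_i')^2/(\theta y_i)$, and

$$(y_iq_i+\beta y_i\ln y_i)''\ \ge\ \frac{\theta\,y_i(a_i^Td)^2}{2r^2}+\frac{8(y_i')^2}{\theta^2y_i}. \tag{4}$$

As $\Pi$ is convex, this proves the first assertion.

Write $z^l-z^c=(d^l,k^l)$. At time $t\in[0,1]$ on the segment from $z^c$ to $z^l$, we have $(1-t)y_i^c\le y_i\le3y_i^c$. Apply Taylor's formula with integral remainder on each of the three segments, using (4) and the convexity of $q_0+\Pi$. The first-order terms cancel in the sum, so

$$\sum_l\Phi(z^l)-3\Phi(z^c)\ \ge\ \frac1{6r}\sum_{l,i}\Big(\frac\theta r\,y_i^c(a_i^Td^l)^2+\frac r\theta\,\frac{(k_i^l)^2}{y_i^c}\Big).$$

The sum of the three brackets equals $\sum_l(k^{l+1}-k^{l-1})^TAd^l$, with indices modulo 3. By AM–GM its absolute value is at most the double sum above. ∎

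*Proof of Theorem 2.1.* Let $z^t$ minimize $\Phi_t$ over $Z$, with value $\Phi_t^*$, and put $E_t=\Phi_t-\Phi_t^*\ge0$. Fix $t$, write $u=u^t$ and $v=v^t$, and let $z\in Z$. Since $E_t(u)\le\zeta$, Lemma 3.3 gives

$$\eta\big([u,v]+[v,z]+[z,u]\big)\le\tfrac14\big(\zeta+E_t(v)+E_t(z)\big).$$

The approximate optimality of $v$ gives

$$\eta\big([u,z]-[u,v]\big)\le\tfrac12\big(E_t(z)-E_t(v)+\zeta\big).$$

Adding these two inequalities bounds $\eta[v,z]$, and we obtain

$$\Phi_{t+1}(z)-\Phi_t^*=E_t(z)-\eta[v,z]\ \ge\ \tfrac14\big(E_t(z)+E_t(v)\big)-\zeta .$$

Take $z=z^{t+1}$ and sum over $t$. We have $\Phi_0^*\ge-\beta\ln m$ and $T\zeta\le1$. Evaluating $\Phi_T$ at $x^*$, with $y$ the unit vector of a row attaining $\lambda(\bar x)$, gives $\Phi_T^*\le3-\eta T(\lambda(\bar x)-\lambda^*)$. Therefore

$$\eta T\big(\lambda(\bar x)-\lambda^*\big)+\frac14\sum_{t=0}^{T-1}\big(E_t(z^{t+1})+E_t(v^t)\big)\le W. \tag{5}$$

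Both terms on the left are nonnegative. The bound on the first gives $\lambda(\bar x)\le\lambda^*+\gamma$. The bound on the second controls the number of programs, as follows.

Each objective given to MINIMIZE is $q_0$ plus a convex function. By first-order optimality and Lemma 3.1(1), a point of $Z$ whose value exceeds the minimum by $E$ is within $\delta_0$-distance $\sqrt{E/\theta}$ of any minimizer. Using the triangle inequality, the quantity $\theta\,\delta_0(x^{\rm in},x^\circ)^2$ is thus at most

- $W$ in the first call;
- $3(2\zeta+E_t(v^t))$ in the call producing $v^t$, by passing through $z^t$ and $v^t$;
- $2(E_t(v^t)+E_t(z^{t+1}))$ in the call producing $u^{t+1}$, by passing through $z^t$.

By (5) these quantities sum to $O(W)$. Theorem 3.2 now bounds the number of programs by $(L/\theta)^{O(1)}(T+\sigma)$, as required. ∎

### 3.2 Proof of Theorem 3.2

Minimizing $\Psi$ over $y$ leaves the function

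$$F(x)=c^Tx+q_0(x)+\Pi(x)+H(x),\qquad H(x)=-\beta\ln\sum_ie^{(\ell_i-q_i(x))/\beta}.$$

The minimizer $y(x)$ has coordinates proportional to $e^{(\ell_i-q_i(x))/\beta}$.

On the unit cube every $q_i$ lies in $[0,n]$, so $F-\Pi$ varies by at most $\Gamma$. For $x\in P$ it follows that

$$F(x)\le F(x^{\rm in})\ \Longrightarrow\ \Pi(x)\le2\Gamma+2\ \Longrightarrow\ x\in\Omega . \tag{6}$$

Thus $\min_PF=\min_Z\Psi=F(x^\circ)$, and $F(x^{\rm in})-F(x^\circ)\le2\Gamma+2$. Comparison with $x^0$ shows that every $\zeta$-minimizer of $F$ has $\Pi\le\Gamma+2$.

The starting point may be close to $x^\circ$ and still have a large objective gap. We therefore minimize

$$F_\mu(x)=F(x)+\mu B_0(x^{\rm in},x)$$

for decreasing values of $\mu$. At the current point $x$, define

$$\omega_i=y_i(x)+\frac Lme^{L(q_i(x)-1)},\qquad D_j=(1+\mu)h_{0j}+\sum_i\omega_ih_{ij},$$

$$D(x')=\sum_jD_j\,b(x_j,x_j'),\qquad M(x')=\nabla F_\mu(x)^T(x'-x)+D(x').$$

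The model $M$ is separable and convex, and its coefficients take $O(N)$ operations to compute. Call $\hat x\in P$ *acceptable* if

$$M(\hat x)\le\tfrac12\min_PM+\zeta/8. \tag{7}$$

Since $M(x)=0$, an exact minimizer is acceptable. When $\theta=1$, finding it is a separable convex quadratic program. For any $\theta$, Section 4 obtains an acceptable point from one piecewise-linear program.

> **MINIMIZE**
>
> Set $x=x^{\rm in}$ and $\tau=\theta^2/(100L)$. Let $\mu_0$ be the least power of two that is at least $\sigma(2\Gamma+2)$. For $\mu=\mu_0,\mu_0/2,\dots,1,0$, repeat:
>
> 1. Find an acceptable $\hat x$. If $M(\hat x)\ge-\zeta/8$, pass to the next $\mu$.
> 2. Otherwise put $s=\min\{1,\ \theta/(\sigma B_0(x,\hat x))\}$, with $s=1$ if $B_0(x,\hat x)=0$. Set $x\leftarrow x+\tau s(\hat x-x)$.
>
> Return $(x,y(x))$.

**Lemma 3.4.** *Suppose $x\in\Omega$, and let $G=F_\mu(x)-\min_PF_\mu$. Then $\min_PM\le-G/2$. Moreover, the point $x^+$ produced by step 2 satisfies*

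$$F_\mu(x^+)-F_\mu(x)\le\tau s\Big(M(\hat x)-\frac\theta2(1+\mu)B_0(x,\hat x)\Big). \tag{8}$$

*Proof.* Let $x'$ minimize $F_\mu$ over $P$. Then $F(x')\le F_\mu(x^{\rm in})=F(x^{\rm in})$, so $x'\in\Omega$ by (6). Put $\Delta_i=q_i(x')-q_i(x)$. We have $|\Delta_i|\le2$ and $\Delta_i^2\le8\delta_i(x,x')^2\le8B_i(x,x')/\theta$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$H(x')-H(x)=-\beta\ln\sum_iy_i(x)e^{-\Delta_i/\beta}\ \ge\ \sum_iy_i(x)\Big(\Delta_i-\frac\theta2B_i(x,x')\Big).$$

Combining this with the convexity of the exponentials in $\Pi$ gives

$$-G\ \ge\ \nabla F_\mu(x)^T(x'-x)+(1-\theta/2)D(x').$$

By Lemma 3.1(2) and $2^{-\theta}\le1-\theta/2$, it follows that $M((x+x')/2)\le-G/2$.

To prove (8), put $d=s(\hat x-x)$ and abbreviate $B_i=B_i(x,x+d)$ and $\delta_i=\delta_i(x,x+d)$. Convexity gives $B_i\le sB_i(x,\hat x)$. In particular $B_0\le\theta/\sigma$, so Lemma 3.1 yields $\delta_i^2\le3$ for $i\ge1$. As $q_i(x)\le2$,

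$$|q_i(x+d)-q_i(x)|\le(2\sqrt2+\sqrt3)\,\delta_i,\qquad |\nabla q_i(x)^Td|\le(2\sqrt2+\sqrt3)\,\delta_i+B_i\le7\delta_i .$$

Now let $\Delta_i=q_i(x+\tau d)-q_i(x)$. By convexity it lies between $\tau\nabla q_i(x)^Td$ and $\tau(q_i(x+d)-q_i(x))$. Hence $|\Delta_i|\le7\tau\delta_i$, which implies

$$L|\Delta_i|\le1,\qquad L\Delta_i^2\le49L\tau^2B_i/\theta\le\tau\theta B_i/2 .$$

By Jensen's inequality, $H$ increases by at most $\sum_iy_i(x)\Delta_i$. The penalty increases by at most $\sum_i(\omega_i-y_i(x))(\Delta_i+L\Delta_i^2)$. Also $B_i(x,x+\tau d)\le\tau^pB_i\le\tau(1-\theta/2)B_i$ for $0\le i\le m$. Together these give

$$F_\mu(x^+)-F_\mu(x)\le\tau\Big(\nabla F_\mu(x)^Td+(1-\theta/2)(1+\mu)B_0+\sum_i\omega_iB_i\Big).$$

Substituting $B_i\le sB_i(x,\hat x)$ proves (8). ∎

By (8), each step decreases $F_\mu(x)$, and lowering $\mu$ does not increase it. By induction and (6), all iterates lie in $\Omega$ and have $G\le2\Gamma+2$.

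Lemma 3.4 and (7) give $-M(\hat x)\ge G/4-\zeta/8$. A stage, meaning the work done for one value of $\mu$, therefore ends only when $G\le\zeta$. Whenever a step is taken, $-M(\hat x)\ge\max\{G,\zeta\}/8$. There are two kinds of steps.

- If $s=1$, the gap falls by at least $\tau\max\{G,\zeta\}/8$. A stage has $O(L/\tau)$ such steps.
- If $s<1$, then $sB_0(x,\hat x)=\theta/\sigma$. By (8) the gap falls by at least $\tau\theta^2(1+\mu)/(2\sigma)$.

To count steps of the second kind, we bound $\sigma G/(1+\mu)$ at the start of a stage. In the first stage it is at most 1. In a later stage, the preceding value $\mu'$ satisfies $\mu\le\mu'\le2(1+\mu)$, and

$$F_\mu(x)\le F_{\mu'}(x)\le F(x^\circ)+\mu'B_0(x^{\rm in},x^\circ)+\zeta .$$

Since $\min_PF_\mu\ge F(x^\circ)$, we get $\sigma G/(1+\mu)\le1+2\sigma\,\delta_0(x^{\rm in},x^\circ)^2$.

There are $O(L)$ stages, so the number of programs is as claimed. The last stage returns a $\zeta$-minimizer of $F$. ∎

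## 4 Piecewise-linear approximations

Like [BI04], which builds on Minoux [M84], we interpolate the model. Because (7) allows a factor of two, geometrically spaced breakpoints are enough.

Let $k$ be the least positive integer with $2^{-k}\sum_jD_j\le\zeta/8$. We have $\sum_i\omega_i=1+L\Pi(x)$, so (6) gives $k=O(L)$. Let $\hat b_j$ be the linear interpolant of $b(x_j,\cdot)$ at the points

$$x_j,\qquad x_j+2^{-l}(1-x_j),\qquad x_j-2^{-l}x_j\qquad(l=0,\dots,k).$$

Let $\hat M$ be obtained from $M$ by replacing each $b(x_j,\cdot)$ with $\hat b_j$. It is separable, convex and piecewise-linear.

**Lemma 4.1.** *Every minimizer $\hat x$ of $\hat M$ over $P$ is acceptable.*

*Proof.* Let $x+d$ minimize $M$ over $P$. We claim that

$$\hat b_j(x_j+d_j/2)\le\tfrac12\,b(x_j,x_j+d_j)+2^{-k}.$$

If $x_j+d_j/2$ lies in a piece adjacent to $x_j$, the left side is at most $2^{-k}$, by convexity and $b\le1$.

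Otherwise some breakpoint $x_j+t$ lies between $x_j+d_j/2$ and $x_j+d_j$. Both $\hat b_j$ and $b(x_j,\cdot)$ are convex and vanish at $x_j$, so

$$\frac{\hat b_j(x_j+d_j/2)}{|d_j|/2}\le\frac{b(x_j,x_j+t)}{|t|}\le\frac{b(x_j,x_j+d_j)}{|d_j|}.$$

This proves the claim. Since $M\le\hat M$, we conclude that

$$M(\hat x)\le\hat M(x+d/2)\le\tfrac12M(x+d)+\zeta/8. \qquad ∎$$

This completes the proofs of the upper bounds.

If $Q$ is a product of flow polyhedra, minimizing $\hat M$ takes one linear minimum-cost flow computation per commodity, with each arc replaced by $O(L)$ parallel arcs. Flows subject to arbitrary packing constraints $A$ can therefore be optimized to relative error $\epsilon$ in $O^*(\chi_\epsilon(A))$ rounds of independent minimum-cost flow problems. For ordinary concurrent flow this does not improve the total work of [CGS25].

## 5 A lower bound for every matrix

We now prove Theorem 1.3. As in other oracle lower bounds, such as [Ne94], the instance has hidden levels that are revealed a few at a time. Each level offers a choice between a set of variables that overloads a row and a harmless set whose elements are drawn independently. We show that every separable objective prefers the first option with constant probability.

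### 5.1 The instance

Put $\rho=\chi_1(A)/2$, $\Lambda_0=5+\ln m$ and $T=\lfloor\rho/(64\alpha\Lambda_0)\rfloor$. We may assume $\rho\ge2560\alpha\Lambda_0$, since otherwise the theorem is vacuous. It suffices to rule out algorithms that make at most $T/40$ calls.

The definition of $\chi_1$ gives $C(\rho)\ge\rho^2$. For a vector $w$ write $w(S)=\sum_{j\in S}w_j$. Call a set $S$ of columns *heavy* if some row $i(S)$ has $a_{i(S)}(S)\ge\rho/4$. Heavy sets exist because $C(\rho)>0$.

**Lemma 5.1.** *There is a distribution $\mathcal D$ on heavy sets whose marginals $\pi_j=\Pr[j\in S]$ satisfy $\lambda(\pi)\le1/\rho$.*

*Proof.* Suppose not. The minimax theorem then gives a probability vector $\nu$ and a positive number $\kappa<\rho$ such that $w=A^T\nu$ has $w(S)\ge1/\kappa$ for every heavy $S$.

Let $R$ be a set with $a_i(R)>\rho$. Repeatedly remove from $R$ a minimal subset of $a_i$-weight at least $\rho/4$. Each has weight less than $\rho/2$, so we obtain at least $a_i(R)/\rho$ disjoint heavy sets. Hence $a_i(R)\le\rho\kappa\,w(R)$.

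It follows that $a_i(R)-\rho\kappa\,w(R)\le\rho$ for all $i$ and all $R$. Thus $\rho\kappa\nu$ is feasible in (2), and $C(\rho)\le\rho\kappa<\rho^2$, a contradiction. ∎

In particular $\pi_j\le1/\rho$. Independently for $t=1,\dots,T$, draw *level $t$*, which consists of three independent sets $S_t$, $V_t^1$ and $V_t^2$. The set $S_t$ has distribution $\mathcal D$. Each of the other two contains each $j$ independently with probability $8\pi_j$. Put

$$V_t=V_t^1\cup V_t^2,\qquad U_t=\bigcup_{l<t}(S_l\cup V_l),\qquad x[R]_t=\min\{x_j:j\in R\setminus U_t\},$$

where an empty minimum is 1. Define

$$g_t(x)=4\sum_{l\le t}x[S_l]_l,$$

$$Q_t=\big\{x\in[0,1]^n:\ g_{l-1}(x)+2x[S_l]_l+x[V_l]_l\ge1\ \text{ for all } l\le t\big\}.$$

The instance is $Q=Q_T$. It is closed and convex, and it contains the indicator vector of $\bigcup_tV_t$.

Call $x\in Q_t$ *settled at level $t$* if $g_t(x)\ge1$. Such a point belongs to $Q$ whatever the later levels are.

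**Lemma 5.2.** *Fix the levels before $t$ and a query $f=\sum_jf_j$. With probability at least $1/4$, some minimizer of $f$ over $Q_t$ is settled at level $t$.*

*Proof.* For a set $R$ of columns, let

$$X_R=\{x\in Q_{t-1}:g_{t-1}(x)+2x[R]_t\ge1\},\qquad\psi(R)=\min_{X_R}f .$$

Every point of $X_{S_t}$ lies in $Q_t$ and is settled. An unsettled point of $Q_t$ has $x[V_t]_t>2x[S_t]_t$, and so lies in $X_{V_t}$. The desired conclusion therefore holds whenever $\psi(S_t)\le\psi(V_t)$.

Let $\psi_0$ be a median of $\psi(V_t)$. By independence it suffices to prove $\Pr[\psi(S_t)\le\psi_0]\ge1/2$. We may assume that $\psi_0$ is finite.

For $\delta\in[0,1]$ put

$$E(\delta)=\min\{f(x):x\in Q_{t-1},\ g_{t-1}(x)\ge1-\delta\},$$

with value $+\infty$ if the set is empty. Put $\varphi_j(\delta)=\min_{[\delta/2,1]}f_j-\min_{[0,1]}f_j$ for $j\notin U_t$, and $\varphi_j=0$ for $j\in U_t$. All of these functions are closed and convex. The definitions of $Q_{t-1}$ and $g_{t-1}$ leave the coordinates outside $U_t$ free in $[0,1]$. Separability therefore gives

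$$\psi(R)=\min_\delta\Big\{E(\delta)+\sum_{j\in R}\varphi_j(\delta)\Big\}.$$

Let $I(R)$ be the closed interval, possibly empty, on which the expression in braces is at most $\psi_0$. If $\psi(V_t)\le\psi_0$, then $I(V_t^1)$ and $I(V_t^2)$ intersect, so one contains the left endpoint of the other. By symmetry, with probability at least $1/4$ the interval $I(V_t^2)$ is nonempty and its left endpoint lies in $I(V_t^1)$. By independence, some fixed $\delta$ has $\Pr[\delta\in I(V_t^1)]\ge1/4$.

Let $\xi=\psi_0-E(\delta)\ge0$ and $c_j=\min\{1,\varphi_j(\delta)/\xi\}$. If $\xi=0$, take $c_j=0$ when $\varphi_j(\delta)=0$ and $c_j=1$ otherwise. Then $\delta\in I(R)$ implies $c(R)\le1$, while $\delta\notin I(R)$ implies $c(R)\ge1$. Hence

$$\frac1{4e}\le\mathbb E\,e^{-c(V_t^1)}=\prod_j\big(1-8\pi_j(1-e^{-c_j})\big)\le\exp\Big(-8(1-e^{-1})\sum_j\pi_jc_j\Big).$$

This gives $\mathbb E\,c(S_t)=\sum_j\pi_jc_j\le1/2$. By Markov's inequality, $\delta\in I(S_t)$ with probability at least $1/2$. ∎

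### 5.2 Proof of Theorem 1.3

On each query, the oracle exposes new levels one at a time until the conclusion of Lemma 5.2 holds. It then returns a settled minimizer, chosen using only the exposed levels. This point is also a minimizer over $Q$. Once all $T$ levels are exposed, the oracle answers with any minimizer over $Q$.

The unexposed levels remain independent of the history, so each query exposes at most four levels in expectation. Consider an algorithm that makes at most $T/40$ queries and outputs $x$, and put

$$R=\{j\notin U_T:x_j<1/2\}.$$

For every row $i$ and every $t$ we have $\mathbb E\,a_i(U_t)\le17T/\rho$. We exclude four events.

**(a)** Level $T$ is exposed. By Markov's inequality this has probability at most $1/10$.

**(b)** $\lambda^*>\Lambda_0$. Each $a_i(\bigcup_tV_t)$ is a sum of independent variables in $[0,1]$ with mean at most $16T/\rho\le1$. Its exponential has mean at most $e^{e-1}$. The event therefore has probability at most $me^{e-1-\Lambda_0}<1/25$.

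**(c)** Either $a_{i(S_t)}(U_t)>\rho/8$ for some $t$, or $\mathbb E_{S\sim\mathcal D}\,a_{i(S)}(U_T)>\rho/8$. As $S_t$ is independent of $U_t$, this has probability at most $136T(T+1)/\rho^2<1/100$.

**(d)** Level $T$ is not exposed, $x\ge0$, $\lambda(x)\le\alpha\Lambda_0$ and $\mathbb E_{S\sim\mathcal D}\,a_{i(S)}(U_T)\le\rho/8$, and yet $V_T\cap R=\emptyset$. The first four conditions are determined by the earlier levels and the algorithm's coins. When they hold, $R$ is determined as well, and

$$\pi(R)\ \ge\ \mathbb E_{S\sim\mathcal D}\,a_{i(S)}(S\cap R)\ \ge\ \frac\rho4-\frac\rho8-2\alpha\Lambda_0\ \ge\ \frac\rho{16}.$$

The event thus has probability at most $e^{-16\cdot\rho/16}=e^{-\rho}$.

Suppose none of these events occurs, and that $x\in Q$ satisfies $\lambda(x)\le\alpha\lambda^*$. Then $\lambda(x)\le\alpha\Lambda_0$. Each set $S_t\setminus U_t$ has weight at least $\rho/8$ in some row, so $x[S_t]_t\le8\alpha\Lambda_0/\rho$. Therefore $g_T(x)\le1/2$.

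The last constraint of $Q$ now forces $x[V_T]_T\ge1/2$, which means $V_T\cap R=\emptyset$. This is event (d), a contradiction. The algorithm therefore succeeds on the random instance with probability less than $1/2$, and the theorem follows. ∎

## A Appendix

### A.1 Proof of Lemma 2.3

We use a greedy method with thresholds, in the manner of parallel covering algorithms [LN93]. For $w\ge0$ let

$$J(w)=\sum_i\Big(\sum_j(a_{ij}-w_j)_+-\rho\Big)_+ .$$

Let $g_j(w)$ be the number of rows $i$ that have a positive term in $J(w)$ and satisfy $a_{ij}>w_j$. Then $-g(w)$ is a subgradient of the convex function $J$.

The *score* of row $i$ is $a_i^Tg(w)$. It is at most $mn$ and does not increase as $w$ grows. If $\nu^*$ solves (2), then $0=J(w+A^T\nu^*)\ge J(w)-g(w)^TA^T\nu^*$, so

$$J(w)\le C(\rho)\max_ia_i^Tg(w). \tag{9}$$

Start with $\nu=0$ and maintain $w=A^T\nu$. Run phases with thresholds $\Theta=mn,mn/2,\dots$, ending with the first threshold that is at most $1/m$. At step $k=0,1,\dots$ of a phase, let $R_k$ be the set of rows with score at least $\Theta$. If $R_k$ is empty, the phase ends. Otherwise add $2^k/m$ to $\nu_i$ for every $i\in R_k$.

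A phase begins with all scores below $2\Theta$, so $J\le2\Theta C(\rho)$ by (9). Since $R_{k+1}\subseteq R_k$, the subgradient inequality at the point reached by step $k$ shows that this step lowers $J$ by at least $\Theta|R_{k+1}|2^k/m$. That is $\Theta/2$ times the weight added at step $k+1$.

Step 0 adds weight at most 1, so the phase adds at most $1+4C(\rho)$ in total. As $C(\rho)\le m$, it has $O(\log m)$ steps. There are $O(\log(mn))$ phases, and each step costs $O(N)$. At the end, (9) gives $J\le1\le\rho$, so every row has remainder at most $2\rho$. ∎

### A.2 Proof of Lemma 2.4

We combine Cover's multiplicative iteration [C84] with the averaging argument of [CCLY19]. Let $s_i(\nu)=\sum_ja_{ij}/(A^T\nu)_j$. Start from the uniform vector $\nu^0$ and set

$$\nu_i^{t+1}=\nu_i^t\,s_i(\nu^t)/n .$$

Since $\sum_i\nu_is_i(\nu)=n$, the iterates are positive probability vectors. Each $s_i$ is a sum of log-convex functions and hence is log-convex. For $k=\lceil\log_2m\rceil$, the average $\nu$ of $\nu^0,\dots,\nu^{k-1}$ therefore satisfies

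$$\frac{s_i(\nu)}n\le\Big(\prod_{t<k}\frac{s_i(\nu^t)}n\Big)^{1/k}=\Big(\frac{\nu_i^k}{\nu_i^0}\Big)^{1/k}\le m^{1/k}\le2. \qquad ∎$$
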